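# Every Eye for Itself: The Weakest Assumptions Any Stateless Dolev–Yao Protocol Needs for Agreement and Secrecy

Claude

*Autonomous unpublished manuscript*

## Abstract

Mittal and Thakkar compute the weakest assumptions about keys, fresh values, and channels under which a given protocol meets a goal. We ask whether another protocol, built on the same keys and channels, could have assumed less. We answer this for agreement, recent agreement, and secrecy between two principals of any finite network, in a Dolev–Yao model with key derivation whose sessions share no mutable state and may abort.

A set of assumptions suffices for some protocol exactly when a reachability condition holds in a graph with two vertices per principal. One protocol of polynomial size meets each of these goals under every set of assumptions under which any protocol does. The same is true among protocols without public-key encryption, with a further connectivity condition for secrecy. The cheapest assumptions can be found in polynomial time when public-key encryption is available, whereas the problem for secrecy without it is NP-complete.

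Not knowing which assumptions hold has a price. On the complete network with n principals, agreement under every sufficient set of authentic channels takes (1/2 + o(1))n³ transmissions, against at most n − 1 for one set. Against an unbounded adversary on bit strings, the price in random bits can be exponential.

## 1 Introduction

> *Let every eye negotiate for itself,*
> *And trust no agent.*
> Shakespeare, *Much Ado About Nothing*, Act 2, Scene 1

Claudio says this at a masked ball, having just heard that his go-between has betrayed him. A principal in a network cannot do without go-betweens. It can, however, judge for itself what their messages prove, and what they prove depends on which keys have leaked, which random generators work, and which channels resist tampering.

Mittal and Thakkar [1], answering a question of Rowe, Guttman, and Liskov [2], call a set of such assumptions a *trust*. For a fixed protocol and goal, they show that the minimal sufficient trusts are the minimal hitting sets of the minimal attacks. They also order protocols by the trusts that suffice for them.

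A designer who receives this analysis learns that an assumption is needed, but not what is to blame. The assumption may be forced by the *infrastructure*, the keys and channels that have been installed, or a better protocol may remove it. Moreover, removing one assumption might always introduce another, so that no protocol is best. We therefore fix the infrastructure and let the protocol vary. *Is there a protocol that needs less trust than, or as little as, every other, and what does it need?*

**The answer.** In the model of Section 3, there is one for agreement and secrecy, and its weakest trusts are read from paths in a graph. A path starts at the principal who is to be convinced. It runs backwards along authentic channels and forwards along confidential ones, and it must pass through a good generator or an uncompromised key before it can run forwards. Thus, whether a principal has a usable secret depends on who is observing.

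**What is new.** Maurer and Schmid [3] characterise, in a calculus of channels, how given secure channels can be turned into new ones. We let the generators fail as well, prove necessity against all protocols in the model, and attain all sufficient trusts with one small protocol. Running a separate protocol for each weakest trust could take exponential size. Section 10 names the sources of the techniques.

**Contributions.**

1. *A characterisation* (Sections 4 and 5). For four goals, we determine the trusts that suffice for some protocol, with and without public-key encryption.
2. *An optimal protocol* (Section 6). In each case, one polynomial-size protocol attains all these trusts, for all pairs of principals.
3. *Consequences* (Section 7). Finding the cheapest trust is NP-hard for a given protocol [1]. For these goals it is polynomial for the best protocol, and NP-complete again for secrecy if public-key encryption is withheld.
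4. *The cost of either/or* (Section 8). We give tight bounds for agreement on two networks, one on transmissions and one on random bits.

## 2 An Example: What an Infrastructure Must Trust

A server B wants to authenticate a reading x from a sensor A, with the help of a gateway C. Besides the open network, there are three channels:

c₁ : C → B,  c₂ : C → A,  c₃ : B → C.

The only long-term key is k, which B shares with nobody. The sensor has no key, and none of the three channels leaves it. Consider the following protocol, where r_B and r_C are nonces and pk(v) is the public key derived from v.

| sender | medium | message |
|---|---|---|
| B | c₃ | u = h(1, r_B, k) |
| C | c₂ | v = h(2, r_C, u) |
| C | c₁ | sig_u(pk(v)) |
| A | open network | sig_v(x) |

B verifies the first signature against pk(u), and the second against the key inside the first. If c₂ is confidential, B has two ways to conclude that v is secret. Either c₁ is authentic and C's generator is good, or c₃ is confidential and u contains a secret. Writing Unq(P) for "P's generator is good", the goal holds under each of

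- {conf(c₂), auth(c₁), Unq(C)},
- {conf(c₂), conf(c₃), Unq(B)},
- {conf(c₂), conf(c₃), Non(k)}.

Under the third, no generator works, no channel is authentic, and no key is shared, yet B authenticates A. Theorem 4.2 shows that these are the only weakest trusts, and that no protocol on this infrastructure does better.

## 3 Background: Protocols, Goals, and Achievement

We follow [1], with its inject/read reading of channels, and write runs as sequences. Because we quantify over protocols, we must also say which roles can be executed.

### 3.1 Terms, Roles, and Runs

Terms form the free algebra over infinitely many *atoms* and public *constants*. The constructors are tuples, hashes h(t), public keys pk(s), signatures sig_s(t), symmetric encryptions {t}_s, and public-key encryptions aenc(t, p).

The *operations* are the constructors, projection from a tuple, reading t from sig_s(t), and obtaining t from {t}_s or aenc(t, pk(s)) given s. The *tests* are equality and verification of a signature sig_s(t) against pk(s).

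**Definition 3.1 (Infrastructure).** An infrastructure has n principals, m directed channels c : X → Y with X ≠ Y, and finitely many long-term keys, which are distinct atoms. Each key k has a nonempty set Hold(k) of holders and a set Ver(k) ⊇ Hold(k) of principals provisioned with pk(k). There is also an open network, *net*, on which everyone may send and receive.

A *protocol* is a finite set of roles. A *role* of P is a finite straight-line program. Its initial values are constants, inputs, nonces, the keys P holds, and the public keys provisioned to P. Inputs and nonces are atoms other than long-term keys. Each step is an operation, a test, a transmission on net or on a channel leaving P, or a reception on net or on a channel entering P. Transmissions and receptions are *events*.

A *session* executes a prefix of a role. It stops if a step fails, and it *completes* if it reaches the end. Its *values* are its initial values, the messages it receives, and the results of its operations.

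A *run* is a finite interleaving of any number of sessions, together with the actions of the adversary. The adversary *creates* a set of atoms, which includes all inputs, and may *read* transmissions. It derives terms by operations from created atoms, constants, all pk(k), and the messages it has read. Each reception is either a *delivery* of a message sent earlier on the same medium, possibly not for the first time, or an *injection* of a term the adversary can derive at that point.

### 3.2 Trusts and Goals

The set U of candidate assumptions consists of the following properties of a run.

- Non(k): the adversary does not create k.
- Unq(P): no nonce of a session of P is created by the adversary or equals another nonce of any session.
- auth(c): nothing is injected on c.
- conf(c): nothing sent on c is read.

No assumption concerns net. Unlike in [1], Non(k) does not forbid honest sessions to transmit k, since a protocol could then meet every goal vacuously by doing so.

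A *trust* is a set τ ⊆ U. A protocol *achieves* a goal under τ if every run satisfying τ satisfies the goal. Its *weakest trusts* are the minimal such τ. Its *minimal attacks* are the minimal sets of assumptions violated by a run that violates the goal. Each of these two families consists of the minimal hitting sets of the other [1].

Fix principals A ≠ B. An *honest execution* is a run in which all inputs and nonces are distinct, all receptions are deliveries, all sessions complete, and a session of B outputs a designated initial value of a session of A. A protocol that has one *announces* if the designated value is an input, and *transports* if it is a nonce, called the *payload*.

**Definition 3.2 (Goals).** For protocols that announce, the goals are:

- *agr(A, B)*: if a session of B completes with output x, some session of A has input x;
- *rec(A, B)*: moreover, some such session of A has an event after the first event of that session of B.

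For protocols that transport, they are:

- *snd(A, B)*: the adversary cannot derive the payload of a completed session of A;
- *rcv(A, B)*: the adversary cannot derive the payload output by a completed session of B.

Three modelling assumptions are built into these definitions.

**M1 (Derived keys).** *Assume:* any term may serve as a key. *Gives:* secrets can be mixed and turned into key pairs. *Costs:* our protocols lie outside the atomic-key algebra of [1].

**M2 (Generators).** *Assume:* freshness is a property of a principal's generator. *Gives:* one set U common to all protocols. *Costs:* two nonces of one principal cannot be trusted separately.

**M3 (Stateless sessions that may abort).** *Assume:* sessions share no mutable state and need only complete when nobody interferes. *Gives:* safety goals of the kind studied in [1]. *Costs:* counters, clocks, and guaranteed delivery are excluded.

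## 4 The Trust Graph

Each principal P has two vertices. Informally, P° means that the observer can check what P saw, and P• means that the observer can also check that P has a secret.

**Definition 4.1 (Trust graph).** The directed graph G(τ) has an unlabelled arc P• → P° for every P, and the following arcs for the members of τ.

| label | arcs |
|---|---|
| auth(c), for c : X → Y | Y° → X° |
| conf(c), for c : X → Y | X• → Y• |
| Unq(X) | X° → X• |
| Non(k) | X° → Y• for all X ∈ Ver(k), Y ∈ Hold(k) |

Given a principal O, the *observer*, put

- R = {P : P° is reachable from O°},
- S = {P : P• is reachable from O°},
- K = {k : Non(k) ∈ τ and Ver(k) ∩ R ≠ ∅}.

Then O ∈ R, S ⊆ R, and Hold(k) ⊆ S for k ∈ K. The *link graph* L is the undirected graph on S that joins the ends of each channel c leaving a member of S with conf(c) ∈ τ, and joins any two holders of a key in K.

Each goal has an observer and a condition.

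| goal | observer | condition |
|---|---|---|
| agr(A, B) | B | A ∈ R |
| rec(A, B) | B | A ∈ R and Unq(B) ∈ τ |
| snd(A, B) | A | A, B ∈ S and Unq(A) ∈ τ |
| rcv(A, B) | B | A, B ∈ S and Unq(A) ∈ τ |

**Theorem 4.2 (The weakest trust of an infrastructure).** In the model of Section 3, fix an infrastructure, principals A ≠ B, one of the four goals χ, and a trust τ.

1. Some protocol achieves χ under τ if and only if the condition for χ holds.
2. Some protocol that does not use aenc achieves χ under τ if and only if the condition holds and, for snd and rcv, A and B are connected in L.
3. There are protocols Π_pk and Π_sym that witness 1 and 2, respectively, for all A, B, χ, and τ at once. They can be constructed from the infrastructure in polynomial time.

Protocols in part 2 may still use signatures. Section 5 proves necessity, and Section 6 proves the rest.

## 5 Why No Protocol Needs Less

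The main attack is the same for every protocol. The adversary plays the principals outside R and follows the computations of those outside S.

Fix a protocol, an honest execution, a trust τ, and an observer. Throughout the execution, replace each key k with Ver(k) ∩ R = ∅ by a new atom, and call the result ε. Operations and tests commute with injective renamings of atoms, so ε is an honest execution for the renamed keys. Its sessions of principals in R still start from the true keys.

**Lemma 5.1 (Simulation).** There is a run ρ satisfying τ whose sessions are exactly the sessions of ε belonging to R. In ρ, the adversary can derive every value of every session of ε belonging to a principal outside S.

*Proof.* No trusted channel carries a secret out of S or authenticates a message into R.

The adversary creates all atoms of ε except the keys in K and the nonces of principals P ∈ R with Unq(P) ∈ τ. It reads net and every channel c with conf(c) ∉ τ.

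We follow ε step by step, maintaining that the adversary can derive all values computed so far outside S. Let P ∉ S. Then P holds no key in K, and P ∈ R and Unq(P) ∈ τ cannot both hold. Hence, P's initial values are derivable, and the adversary can repeat P's operations. A message that P receives from outside S is already derivable. One that it receives from S has been read, because a channel from S to P with conf(c) ∈ τ would put P in S.

Now consider a reception by a principal in R. If the sender is in R, the message is delivered. Otherwise, the sender is outside S, so the message is derivable, and it is injected.

It remains to check τ. No injection uses a channel with auth(c) ∈ τ, since its sender would then be in R. The conf assumptions hold by construction. If Non(k) ∈ τ, then k is in K or has been renamed, so it is not created. If Unq(P) ∈ τ, then either P has no session in ρ, or its nonces are not created and differ from all other nonces. ∎

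**Proposition 5.2.** If a protocol achieves χ under τ, the condition for χ holds.

*Proof.* Each failure of the condition gives an attack, by simulation or by replay. The observer is in R, so its sessions complete in ρ.

If A ∉ R, then ρ has no session of A and violates agr and rec.

If Unq(B) ∉ τ, take the original honest execution, with nothing read and only the inputs created. Append a copy of B's session with the same initial values, delivering the same messages again. This run violates no assumption other than Unq(B). It violates rec, because A has no event after the copy starts.

For secrecy, let d be the payload transported in ε. If Unq(A) ∉ τ, the adversary creates d in ρ. If A or B is outside S, it derives d by Lemma 5.1. ∎

These two proofs use only that operations are available to the adversary and commute with renaming. Adding public operations such as exclusive-or or Diffie–Hellman exponentiation therefore cannot weaken the conditions.

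**Proposition 5.3.** If a protocol that does not use aenc achieves snd(A, B) or rcv(A, B) under τ, then A and B are connected in L.

*Proof.* Two groups of sessions with no link between them cannot come to share a secret.

By Proposition 5.2, A, B ∈ S. Suppose they are not connected. Let side 1 consist of the sessions of ε belonging to A's component of L, and side 2 of those belonging to the rest of S. Let E be the set of terms derivable at the end of ρ. The construction of ρ gives three facts.

(a) Every value of a session outside S is in E.

(b) Every message a side receives was sent by that side or is in E. Indeed, a message between the sides travels on net or on a channel that gives no edge of L, so it is read.

(c) An initial value of a side that is not in E is an atom, and is not an initial value of the other side. Indeed, it is a nonce of one session or a key in K, whose holders lie in one component.

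At each point of ε, let D_i contain the initial values of side i and all values it has obtained so far. Say that the side *made* t if t is one of its initial atoms or it has built t with a constructor. We maintain the invariant

(I) every member of D_i is in E or was made by side i.

First, (I) implies D₁ ∩ D₂ ⊆ E. Otherwise, take a smallest t in D₁ ∩ D₂ outside E. Both sides made t, so by (c) it is not an atom. As the algebra is free, both built it from the same arguments. These are smaller members of D₁ ∩ D₂, so they are in E, and hence so is t.

The invariant holds initially by (c). Receptions preserve it by (b), and constructors preserve it by definition. Suppose side i extracts t′ from t. If the side made t, then t′ was already in D_i. Otherwise t ∈ E, and if the operation is a projection or reads a signature, then t′ ∈ E.

The remaining case is t = {t′}_s with s ∈ D_i, where side i did not make t. No initial value contains a ciphertext, so some other session built t earlier in ε. If that session is outside S, then t′ ∈ E by (a). If it is on the other side, then s ∈ D₁ ∩ D₂ ⊆ E, and again t′ ∈ E.

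At the end of ε, the payload is in D₁ ∩ D₂. It is therefore derivable in ρ, a contradiction. ∎

## 6 One Protocol for Every Trust

### 6.1 The Protocol

Each principal P has one role, with an input, a nonce called its *seed*, and a payload d_PQ for every Q ≠ P. The words tok, view, echo, ok, pay, and wrap are distinct constants.

Potential secrets are kept in *slots*.

| slot | holders | value in a holder's session | age |
|---|---|---|---|
| ⟨P⟩ | P | its seed | 0 |
| ⟨k⟩ | Hold(k) | k | 0 |
| ⟨c, i⟩, for 1 ≤ i ≤ n | both ends of c | the token it sends or receives on c in round i | i |

A session of P has five phases.

1. **Tokens.** In round i = 1, …, n, it sends h(tok, c, i, w) on each outgoing channel c, where w is the tuple of its slot values of age less than i. It then receives a token on each incoming channel.
2. **View.** It sends on net its input and pk(v) for each of its slot values v. From this message and one received for each other principal, it assembles a *view* V. This is a tuple with an input for each principal and an entry V(α) for each slot α, copied from the message of a fixed holder of α. It checks that V(α) = pk(v) whenever it holds α with value v, and that V(⟨k⟩) = pk(k) whenever P ∈ Ver(k). It sets θ = h(view, V).
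3. **Echo.** In round j = 1, …, n, it sends (echo, j, θ) on each outgoing channel and then requires (echo, j, θ) on each incoming channel.
4. **Signatures.** It sends sig_v(ok, P, α, θ) on net for each slot α that it holds with value v. For each Q ≠ P and each slot α held by Q, it requires a signature on (ok, Q, α, θ) that verifies against V(α). It then *accepts* V. Its announced output for A is A's input in V.
5. **Payloads.** For each B ≠ P, it sends on net the ciphertexts described below and a signature on (pay, P, B, h(pay, d_PB)) under its seed. For each A ≠ P, it then recovers A's payload for P, checks the corresponding signature against V(⟨A⟩), and outputs the payload. It sends nothing further.

In Π_pk, the payload d_PB is encrypted with aenc successively under V(α) for every slot α held by B.

For Π_sym, call e = (X, α, Y) a *hop* from X to Y if X ≠ Y and both hold α. A holder with value v computes

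κ(B, e, i) = h(wrap, B, e, i, v, θ) for 1 ≤ i ≤ n.

Let μ(B, P, i) be the tuple of the κ(B, e, i) over the hops e leaving P, and let μ(B, P, n + 1) be a constant. For each B ≠ P, the session sends

- d_PB encrypted under μ(B, P, 1), and
- κ(B, e, i) encrypted under μ(B, P, i + 1), for every hop e entering P and every i ≤ n.

Without interference, B knows κ(B, e, i) for the hops entering B. It obtains the others by downward induction on i, and then obtains its payloads.

Both protocols therefore announce and transport between every pair. There are polynomially many slots and hops, so the programs have polynomial size. With each phase's messages on net sent as one tuple per principal, an honest execution has 2nm + 3n transmissions.

### 6.2 What Stays Secret

Fix a run of either protocol satisfying τ. Let Σ₀ be the least set containing

- every k with Non(k) ∈ τ,
- the seed of every session of a principal P with Unq(P) ∈ τ, and
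- every h(tok, c, i, w) such that conf(c) ∈ τ and w is a tuple with a component in Σ₀.

**Lemma 6.1 (Secrets).** Let Σ consist of Σ₀, some payloads of principals P with Unq(P) ∈ τ, and some terms h(wrap, B, e, i, v, θ) with v ∈ Σ₀. Suppose that whenever a session sends an encryption of a member of Σ, the key is a tuple with a component in Σ, or some layer is under pk(s) with s ∈ Σ. Then the adversary derives no member of Σ. In particular, it derives no member of Σ₀.

*Proof.* We give a set of terms that excludes Σ, contains everything the adversary sees, and is closed under the operations. Define *safe* terms by induction.

- Constants and terms pk(s) are safe.
- An atom or a hash is safe if and only if it is not in Σ.
- A tuple is safe if and only if its components are, and sig_s(t) is safe if and only if t is.
- {t}_s and aenc(t, pk(s)) are safe if and only if t is safe or s is not. Other terms aenc(t, p) are safe.

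Every hash in Σ has an unsafe argument, so hashing preserves safety. The other operations preserve it directly from the definition. The adversary's initial knowledge is safe, because the run satisfies τ.

A token that is read names a channel c with conf(c) ∉ τ, so it is not in Σ. Inputs are created by the adversary and are safe. Public keys, echoes, and the signatures of phases 4 and 5 are safe, since Σ contains no hash tagged view or pay. A transmitted ciphertext has a payload or a wrap hash as its innermost plaintext. It is safe if that plaintext is outside Σ, and otherwise it is safe by hypothesis. Thus, every derivable term is safe.

For Σ = Σ₀, the hypothesis is vacuous, because Σ₀ contains no payload and no wrap hash. ∎

### 6.3 What an Observer Learns

Suppose a session of the observer O accepts V, and let θ = h(view, V). By its checks in phases 2 and 4, every entry has the form V(α) = pk(s_α). Call α *good* if s_α ∈ Σ₀. A *V-session* is a session that has passed phase 2 with view V. Its value for each slot α that it holds is s_α.

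**Lemma 6.2 (Paths).** Every P ∈ R has a V-session, and ⟨P⟩ is good if also Unq(P) ∈ τ. Every P ∈ S holds a good slot. The ends of every edge of L hold a common good slot.

*Proof.* Each kind of arc corresponds to an inference, and there are enough rounds to follow any simple path.

(1) *If Q holds a good slot α, then Q has a V-session that has finished all echo rounds.* This is clear for Q = O. Otherwise, the observer received a signature on (ok, Q, α, θ) under s_α. By Lemma 6.1, the adversary cannot derive s_α, so a session built this signature. Its content shows that the session belongs to Q, has view V, and has reached phase 4.

(2) *Let c : X → Y with auth(c) ∈ τ. If a V-session of Y has finished j ≥ 1 echo rounds, then a V-session of X has finished j − 1.* The message (echo, j, θ) was delivered on c, and only such a session of X sends it.

(3) *Suppose X has a V-session. If Unq(X) ∈ τ, then ⟨X⟩ is good. If Non(k) ∈ τ and X ∈ Ver(k), then ⟨k⟩ is good.* Both follow from the checks of phase 2.

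(4) *Let c : X → Y with conf(c) ∈ τ. If X holds a good slot α of age less than i ≤ n, then ⟨c, i⟩ is good.* By (1), X has a V-session. Its value for ⟨c, i⟩ is h(tok, c, i, w), and s_α is a component of w.

Take a simple path from O° in G(τ). At a vertex P°, let i be the number of consecutive auth arcs immediately preceding it. At a vertex P•, count conf arcs instead. In both cases i ≤ n − 1. We claim that at P°, the principal P has a V-session that has finished n − i echo rounds, and that at P•, it holds a good slot of age at most i.

The claim holds at O°. It passes along unlabelled arcs by (1), along auth arcs by (2), along Unq and Non arcs by (3), and along conf arcs by (4). Together with (3), this proves the statements about R and S.

Finally, each X ∈ S holds a good slot of age less than n. By (4), ⟨c, n⟩ is good for every c leaving X with conf(c) ∈ τ. By (3), ⟨k⟩ is good for every k ∈ K. These slots cover the edges of L. ∎

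*Proof of Theorem 4.2.* Necessity is Propositions 5.2 and 5.3, and sufficiency follows by applying Lemma 6.2 to the session the goal speaks about. Assume the condition for χ, and let a session o of the observer complete with view V.

*Agreement.* Since A ∈ R, it has a V-session. The input of that session is A's input in V, which is the output of o.

*Recency.* That session of A received V(⟨B⟩) = pk(r), where r is the seed of o. By Unq(B), r occurs in no message before o first transmits. Hence, the reception follows the first event of o.

*Secrecy.* Since A ∈ R and Unq(A) ∈ τ, the slot ⟨A⟩ is good. Moreover, A has exactly one V-session a, because V determines its seed. Let d be the payload of a for B. For snd, o = a. For rcv, o checked a pay signature under the seed of a. By Lemma 6.1 a session built it, and by its content and Unq(A), that session is a. Thus, o outputs d. In both cases, it remains to show that d cannot be derived. By Unq(A), only a encrypts d, and only for B.

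In Π_pk, B ∈ S holds a good slot α, and one layer of that encryption is under pk(s_α). Lemma 6.1 applies with Σ = Σ₀ ∪ {d}.

In Π_sym, take a simple path A = X₀, …, X_q = B in L. Choose a good slot α_i held by X_{i−1} and X_i, and put

e_i = (X_{i−1}, α_i, X_i),  κ_i = h(wrap, B, e_i, i, s_{α_i}, θ).

Let Σ = Σ₀ ∪ {d, κ₁, …, κ_q}. The session a encrypts d under a tuple containing κ₁. A session that encrypts κ_i belongs to X_i, has view V, and does not belong to B. Hence i < q, and its key contains κ_{i+1}. Lemma 6.1 applies again. ∎

## 7 What Follows from the Graph

**Corollary 7.1 (A best protocol).** For each of the four goals, and each conjunction of them, every trust sufficient for some protocol is sufficient for Π_pk.

*Proof.* Apply Theorem 4.2 to each conjunct. ∎

Thus, the order on protocols in [1], restricted to these goals and one infrastructure, has a greatest element. Its weakest trusts have more structure than those of an arbitrary protocol.

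**Theorem 7.2 (Cheapest trust).** Give the members of U nonnegative integer weights.

1. For each of the four goals, a trust of least weight sufficient for some protocol can be found, or shown not to exist, in polynomial time.
2. For agr(A, B), the largest number of pairwise disjoint weakest trusts of Π_pk equals the least size of a minimal attack on it.
3. It is NP-complete to decide whether some protocol without aenc achieves snd(A, B) under a trust of at most a given weight.

*Proof.* The first two parts are shortest paths and maximum flow, and the third encodes Hitting Set in the link graph.

In G(U), the arcs with a given label join each of their tails to each of their heads. Replace them by one vertex that carries the label's weight, with arcs from those tails and to those heads. Other vertices have weight zero. Reachability in G(τ) is now reachability using only label vertices in τ.

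For part 1, include the assumption Unq(A) or Unq(B) if the condition requires it, and reset its weight to zero. For agr and rec, take a cheapest path from B° to A°. For snd, take one from A° to B•. For rcv, a solution contains a tree from B° to A• and B•. Minimise, over all vertices z, the total weight of cheapest paths from B° to z and from z to the two targets, counting z once.

For part 2, give label vertices capacity one and all others infinite capacity. The minimal attacks are the minimal sets of label vertices separating B° from A°. The integral max-flow min-cut theorem gives the equality.

For part 3, membership in NP follows from Theorem 4.2. Let E₁, …, E_q be nonempty subsets of {1, …, p}. Take principals A = Y₀, Y₁, …, Y_q = B, X₁, …, X_q, and Z₁, …, Z_p, with no keys. The channels are X_j → Y_{j−1}, X_j → Y_j, X_j → Z_i for i ∈ E_j, and Z_i → A.

Give weight zero to Unq(A), to each Unq(X_j), to conf of the first two kinds of channel, and to auth of the third. Give auth(Z_i → A) weight one, and every other assumption weight p + 1.

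Consider the trust containing all assumptions of weight zero and auth(Z_i → A) for i ∈ I. For the observer A, X_j ∈ S exactly when I meets E_j. The only edges of L join each such X_j to Y_{j−1} and Y_j. Hence, A and B are connected in L exactly when I meets every E_j. For budgets at most p, this is Hitting Set, which is NP-complete [4]. ∎

By part 2, "any two of these three assumptions" is never the optimal trust for agreement. It has no two disjoint members, yet its minimal attacks have size two. A protocol with that weakest trust can always be strictly improved.

## 8 The Cost of Either/Or

A protocol designed for one trust can follow one path, but an optimal protocol must provide for all of them.

### 8.1 Transmissions

We use the following result. In the complete directed graph on n vertices, the shortest sequence of arcs containing every simple path from a fixed vertex as a subsequence has length (1/2 + o(1))n³. The upper bound is due to Yen [5], and the lower bound to Hu and Kozma [6, Theorem 2.1].

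Take n principals, no keys, and one channel for each ordered pair. A *path trust* consists of auth(c) for the channels of a simple path from A to B. By Theorem 4.2, these are the minimal sets of auth assumptions under which agr(A, B) can be achieved.

**Theorem 8.1.** Among protocols that achieve agr(A, B) under every path trust, the least number of transmissions in an honest execution is (1/2 + o(1))n³. For one path trust, n − 1 transmissions suffice. If Unq(P) is also assumed for every P, then O(n²) suffice for all path trusts together.

*Proof.* Every path must be used in order, since otherwise B can complete without A.

Number the events of an honest execution from 1. Take a simple path A = P₀, …, P_q = B with channels c₁, …, c_q. Put t₀ = 0, and let t_i be the position of the first transmission on c_i after t_{i−1}, or ∞ if there is none. Suppose t_q = ∞.

For 1 ≤ i ≤ q, keep the events of P_i before t_i, and discard all other events. The adversary creates every atom of the execution, so it can compute every message. It injects all receptions except those on the c_i. A kept reception on c_i was delivered from a transmission before t_i, and hence before t_{i−1}. For i = 1 there is no such transmission, and for i > 1 it has been kept. We obtain a run satisfying the path trust in which B completes and A has no session, a contradiction.

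Thus, the sequence of channels used contains every simple path from A to B. Every simple path from A that avoids B extends to one of these. The bound of Hu and Kozma, on the n − 1 principals other than B, gives the lower bound.

For the upper bound, let e₁, …, e_N be Yen's sequence. A sends its input on net, and every other principal takes a value from net. At step i, the tail of e_i sends i and its value on e_i, and the head checks both against its own. B outputs its value at the end. The channels of a trusted path occur at increasing steps. Tracing them backwards from a completed session of B reaches a session of A with the same value.

For one path trust, forward the input along the path.

If all generators are trusted, run phases 2–4 of Section 6.1 with only the slots ⟨P⟩ and one echo round. Suppose Y has a V-session and X → Y is authentic. Steps (3), (1), and (2) of Lemma 6.2, in that order, give a V-session of X. Induction along the path proves agreement, with n(n − 1) + 2n transmissions. ∎

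In particular, Π_pk and Π_sym are within a constant factor of the fewest transmissions on this network.

### 8.2 Random Bits

Hashing lets phase 1 stretch one secret into many. To see what this saves, we leave the symbolic model for this subsection.

A protocol now has a fixed schedule of messages, which are bit strings. Each is a function of its sender's input, coins, and previously received messages. Without interference, B always completes with A's input. The adversary reads, delivers, and injects as before, but is computationally unbounded. Under Unq(B), each session of B has independent, uniform, secret coins. The adversary chooses all other coins. The *error* is the largest probability that a session of B, fixed in advance, violates agr(A, B).

Take principals B = P₀, P₁, …, P_q = A, no keys, and two parallel channels from P_{i−1} to P_i for each i. A *route* picks one channel from each pair. Its trust consists of Unq(B) and conf of those channels.

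**Theorem 8.2.** Let λ be a positive integer. Error at most 2^(−λ) under all 2^q route trusts requires B to use λ·2^q random bits, and this many suffice. For one route trust, λ bits suffice.

*Proof.* One secret per route is enough, and at each pair of channels the adversary can halve its uncertainty.

*Upper bound.* A sends its input on net, and B receives a value x. For each route π, B draws a λ-bit string u_π and sends (π, x, u_π) along π. Each relay checks the label and forwards the triple on the next channel of π. A publishes u_π if x is its input, and B requires every u_π before it outputs x. On the trusted route, u_π stays hidden unless a session of A has input x. Otherwise, it is guessed with probability at most 2^(−λ). For one trust, use only its route.

*Lower bound.* Fix A's input and all coins except B's. Let z₁, …, z_N be the messages of the execution without interference. For a set J of indices, let z_J be the messages it indexes, and write

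H(j | J) = H(z_j | z_{J ∩ {1, …, j−1}}),

where H on the right is Shannon entropy.

We choose one channel of each pair to read, in order. Let M_i index the messages sent by P_i, …, P_q. Let J_i consist of M_i and the indices of messages on net or on the first i chosen channels. Put

g_i = Σ_{j ∈ M_i} H(j | J_i).

Then g₀ = H(z₁, …, z_N), which is at most the number of B's coins.

Suppose i channels have been chosen. Let C and C′ index the messages on the two channels from P_i to P_{i+1}. If we choose C, then J_{i+1} = J_i ∖ C′. By the chain rule,

Σ_{j ∈ J_{i+1}} H(j | J_{i+1}) = H(z_{J_{i+1}}) ≤ H(z_{J_i}) = Σ_{j ∈ J_i} H(j | J_i).

For j ∈ M_{i+1}, we have H(j | J_i) = 0, because the sender's coins are fixed and everything it receives is indexed in J_i. For every other j ∈ J_{i+1}, we have H(j | J_{i+1}) ≥ H(j | J_i). Cancelling these terms gives

g_{i+1} ≤ Σ_{j ∈ C′} H(j | J_i).

Choosing C′ gives the same bound with C in place of C′. Since C and C′ are disjoint subsets of M_i, the two bounds sum to at most g_i. One choice therefore gives g_{i+1} ≤ g_i/2, and in the end g_q ≤ g₀/2^q.

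The unchosen channels form a route. Under its trust, the adversary starts no session of A and delivers the other messages faithfully. A sends only on net. The adversary supplies each of A's messages by sampling from its conditional distribution given the earlier messages indexed in J_q, all of which it has read or supplied.

Given B's coins, the probability of reproducing the honest messages is the product of their conditional probabilities. The expected base-2 logarithm of this product is −g_q. By Jensen's inequality, B completes with probability at least 2^(−g_q). Hence g_q ≥ λ, and g₀ ≥ λ·2^q. ∎

## 9 Scope and Limitations

**The model.** Apart from Theorem 8.2, the results are symbolic, and secrecy means that a term cannot be derived. We claim no computational soundness. We have not determined the optimum when only atoms may serve as keys (M1), or when sessions share mutable state (M3).

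**Availability.** Both optimal protocols use every principal and every channel, and any one of them can force an abort. A designer may reasonably accept more trust in return for tolerating outages.

**The goals.** Corollary 7.1 covers the four goals and their conjunctions. It makes no claim about the whole goal language of [2].

## 10 Related Work

**Weakest trust.** Trusts, minimal attacks, their duality, and the order on protocols come from [1]. That work also encodes Hitting Set in a protocol. Theorem 7.2 encodes it in an infrastructure, so that the hardness survives every choice of protocol without public-key encryption.

**Establishing channels.** The closest results are those of Boyd [7] and of Maurer and Schmid [3]. The latter calculus contains the conversions between a confidential channel in one direction and an authentic channel in the other. It also treats time and trust in intermediaries, which we do not. Basin, Radomirović, and Schläpfer [8] characterise the topologies in which a human can communicate securely with a server through a compromised computer. These works take the security of each channel as given and choose a protocol to suit it. Feltz and Cremers [9] study the strongest security that classes of two-party key-exchange protocols can attain under bad randomness. We know of no earlier characterisation for arbitrary networks in which keys, channels, and generators may all fail.

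**Transmission over networks.** Dolev, Dwork, Waarts, and Yung [10] and Beimel and Franklin [11] require delivery despite faults, which leads to conditions of higher connectivity. Cai and Hayashi [12] determine how secrecy capacity falls along relay networks without intermediate randomness. The halving in Theorem 8.2 is the same phenomenon, here for authentication with arbitrary interaction over the open network. Its last step is an impersonation bound in the style of Simmons [13]. Theorem 8.1 takes its combinatorics from [5, 6], where [6] sharpens a bound of Eppstein [14]. Our part is the reduction from arbitrary protocols.

**Techniques.** Lemma 5.1 is a simulation argument in the tradition of Fischer, Lynch, and Merritt [15]. The invariant in Proposition 5.3 is a form of the impossibility of secret establishment by symmetric means, due in the symbolic setting to Schmidt, Schaller, and Basin [16]. Lemma 6.1 is a rank-function argument [17]. Hashing a nonce with a long-term key comes from NAXOS [18], and echoing with abort from Goldwasser and Lindell [19]. The wrapped keys of Π_sym follow Yao's computational secret sharing, described in [20]. Combining schemes so that any one secure member suffices is the subject of robust combiners [21].

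## 11 Conclusion

For agreement and secrecy in this model, an infrastructure has a weakest trust of its own, given by reachability in the trust graph. One protocol of polynomial size attains it. Comparing it with the weakest trust of a deployed protocol separates the assumptions that the keys and channels force from those that a redesign could remove. The main question left open is whether a protocol of polynomial size attains the same trusts in a computational model with adaptive compromise.
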